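# Broximal Gradient Descent with Radii Chosen in Hindsight: Sharp Lower Bounds in Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broximal Gradient Descent minimizes a linear model over a norm ball of chosen radius. We ask how fast it can be when the radii are chosen with complete knowledge of the objective and the oracle returns extreme points, as in greedy coordinate descent and sign descent. For the $\ell_1$ norm on $\mathbb R^3$ and every large $\kappa$, we construct one smooth strongly convex function of condition number at most $\kappa$ on which every sequence of radii needs $\Omega(\kappa\log(1/\varepsilon))$ steps to reach small relative accuracy $\varepsilon$. The construction also matches, in dimension three and for all radii, the rates of Richtárik and Qian under a level-set distance bound, under growth of order $p>2$, and for stationarity. For unconstrained problems, dimension three is minimal. In the plane, the worst-case count is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ if the unit ball is a parallelogram. For every other planar norm it is $O(\log(\kappa/\varepsilon))$, with a constant depending on the norm. The radii in the planar upper bounds use the location of the minimizer.

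## 1. Introduction

Consider the problem
$$\min_{x\in C}f(x),$$
with $f$ convex and differentiable and $C$ a closed convex set in a finite-dimensional normed space $(\mathsf E,\|\cdot\|)$. Richtárik and Qian [1] analyze the following method.

**Algorithm 1.1** (BroxGD). From $x_0\in C$, with radii $r_k>0$, set
$$x_{k+1}\in\operatorname*{arg\,min}_{u\in C,\ \|u-x_k\|\le r_k}\langle\nabla f(x_k),u-x_k\rangle. \tag{1.1}$$

We call $(x_k)$ a *run* if every $x_{k+1}$ is an extreme point of the feasible set in (1.1). Such an output always exists, and the requirement only matters at ties. Unless stated otherwise, $C=\mathsf E$. A run in $\ell_1$ is then Gauss–Southwell coordinate descent with arbitrary step lengths and arbitrary tie-breaking. A run in $\ell_\infty$ is sign descent, with either sign allowed at a zero partial derivative.

Write $\Delta_k:=f(x_k)-\min_Cf$. Smoothness and strong convexity refer to the chosen norm and its dual $\|\cdot\|_*$:
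$$\|\nabla f(y)-\nabla f(x)\|_*\le L\|y-x\|,\qquad f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$
Let $\mathcal F_\kappa$ be the class of functions satisfying both inequalities with $L/\mu=\kappa$.

**The question.** For $\kappa\ge2$, prescribed radii give $\Delta_k\le(1-1/\kappa)^k\Delta_0$ in every norm [1, Theorem 3.11]. In the Euclidean norm, better radii exist. Gradient steps are BroxGD steps, and silver step sizes reduce the dependence on $\kappa$ to about $\kappa^{0.7864}$ in every dimension [2, 3]. Can better radii improve the general-norm rates, at least in a fixed small dimension?

In such a dimension, a radius rule that evaluates $f$ and $\nabla f$ can locate the minimizer by cutting planes. A lower bound for all rules therefore cannot rely on hidden information. We give the rule full knowledge and define the *hindsight complexity* of the norm,
$$T(\kappa,\varepsilon):=\sup_{f\in\mathcal F_\kappa,\ x_0}\ \min\{K:\ \text{some run from }x_0\text{ has }\Delta_K\le\varepsilon\Delta_0\}.$$
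The cited theorem gives $T(\kappa,\varepsilon)\le\lceil\kappa\ln(1/\varepsilon)\rceil$. A lower bound for all runs covers prescribed, adaptive and random radii, line searches, and the accepted iterates of radius halving.

**Contributions.** Table 1 collects the results. All lower bounds concern runs as defined above.

1. *A barrier in dimension three.* We construct a function on $\ell_1^3$ for which no step, however long, reduces a positive median coordinate by more than a fraction $O(1/\kappa)$. This gives $T=\Theta(\kappa\log(1/\varepsilon))$.
2. *Sublinear rates.* The same barrier matches three sublinear rates of [1]. Under growth of order $p>2$, one function works for all iterations.
3. *Other geometries.* The linear lower bound extends to $\ell_1^d$ for $d\ge3$ and $\kappa\ge20d$, to $\ell_\infty^4$ with one equality constraint, and to the nuclear norm on symmetric $3\times3$ matrices.
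4. *A classification of planar norms.* Polynomial dependence on $\kappa$ occurs in the plane exactly for parallelograms, and its exponent is $1/2$.

**Table 1.** Bounds up to constants. In the rows for $T$, $\kappa\ge4000$ and $\varepsilon\le1/25$. The number $D$ bounds the distance to the minimizer on $\{f\le f(x_0)\}$.

| Setting | Quantity | Order | Lower bound | Upper bound |
|---|---|---|---|---|
| $\ell_1^3$, strongly convex | $T$ | $\kappa\log(1/\varepsilon)$ | Thm. 3.1 | [1, Thm. 3.11] |
| $\ell_1^3$, distance bound $D$ | $\Delta_K$ | $LD^2/K$ | Cor. 3.2 | [1, Cor. 3.8] |
| $\ell_1^3$, Lipschitz gradient | least gradient norm | $\sqrt{L\Delta_0/K}$ | Cor. 3.2 | [1, Thm. 4.1] |
| $\ell_1^3$, growth of order $p>2$ | $\Delta_K$ | $K^{-p/(p-2)}$ | Thm. 3.3 | [1, Thm. 3.13] |
| plane, parallelogram | $T$ | $\sqrt\kappa\log(1/\varepsilon)$ | Thm. 4.1 | Thm. 4.2 |
| plane, any other fixed norm | $T$ | $O(\log(\kappa/\varepsilon))$ | — | Thm. 4.4 |

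**Related work.** Jeong and Hong [4] prove that the silver rate is optimal among predetermined Euclidean step sizes. Their hard function depends on the schedule, and its dimension is unrestricted. Here the function is fixed before the radii.

Nutini et al. [5] prove the factor $1-\mu/L$ in the $\ell_1$ norm for the Gauss–Southwell rule. Lower bounds for greedy methods with their usual steps appear in [6, 7]. The standard argument that covers arbitrary steps counts nonzero coordinates, as in Jaggi's bound for conditional gradients [8]. It needs a dimension larger than the number of steps. Our bounds hold for arbitrarily many steps in $\mathbb R^3$, although three freely chosen coordinate steps would reach the minimizer.

Exact coordinate minimization can stall on nonsmooth convex functions [9]. Nonsmooth counterexamples for sign and spectral descent, based on a conserved linear form, appear in [10, 11, 12] and [1, Proposition 2.9]. They suggested our search for a nearly monotone quantity. Those examples fix the subgradient selection or restrict the radius rule, and [1, Remark 2.10] observes that line search with a suitable selection escapes the example given there. Smoothing makes all selections available, so we need a barrier that resists all of them. Smoothing a maximum of linear forms is a standard device for lower bounds; see [13].

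**Organization.** Section 2 proves the one-step barrier, and Section 3 derives the rates. Section 4 treats the plane, and Section 5 concludes.

## 2. One step: the median as a barrier

In this section the space is $\ell_1^3$. For $z\in\mathbb R^3$, let $\max z$, $\operatorname{med}z$ and $\min z$ be its largest, middle and smallest coordinates. Write $\mathbf 1:=(1,1,1)$.

**Lemma 2.1** (what a step can do). *Let $q$ be an extreme output at $x$, for any radius and any linear model $g$. Then either $\operatorname{med}q\ge\operatorname{med}x$, or*
$$\max g+\min g\ge0\qquad\text{and}\qquad\operatorname{med}q\ge\min x .$$

*Proof.* The step changes one coordinate. Raising a coordinate cannot lower the median. Lowering coordinate $i$ requires $g_i=\|g\|_\infty$, which gives the first inequality. The other two coordinates remain at least $\min x$, which gives the second. ∎

We therefore seek a function for which a coordinate can be lowered only when the two smallest coordinates are close. Define
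$$a^i:=2\cdot\mathbf 1-5e_i,\qquad b^i:=7e_i-4\cdot\mathbf 1,\qquad N(z):=\max_{i=1,2,3}\max\{\langle a^i,z\rangle,\langle b^i,z\rangle\}.$$
The function $N$ is convex and invariant under permutations. For $z_1\ge z_2\ge z_3$,
$$N(z)=\max\{\alpha,\beta\},\qquad\alpha:=2z_1+2z_2-3z_3,\qquad\beta:=3z_1-4z_2-4z_3 .$$
Here $\alpha\ge z_1$ and $(2\alpha+\beta)/3=-z_3+\frac73(z_1-z_3)\ge-z_3$. Hence
$$N(z)\ge\|z\|_\infty,\qquad N(\mathbf 1)=1. \tag{2.1}$$

**Lemma 2.2** (subgradients of $N$). *Every $v\in\partial N(z)$ lies in $[-4,3]^3$. If $\max v+\min v>-1$, then*
$$\operatorname{med}z=\min z\qquad\text{and}\qquad N(z)\le13\min z .$$

*Proof.* The vector $v$ is a convex combination of the active vectors $a^i,b^i$, which proves the first claim. For the second, order the coordinates so that $z_1\ge z_2\ge z_3$.

If $z_2>z_3$, the active vectors are among
$$a^3=(2,2,-3),\qquad b^1=(3,-4,-4),\qquad b^2=(-4,3,-4).$$
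In each of them, the third entry plus any entry is at most $-1$. The same holds for $v$, so $\max v+\min v\le-1$, a contradiction. Thus $z_2=z_3=:s$.

If $\beta>\alpha$, only vectors $b^i$ are active. Then $v_i+v_j\le-1$ whenever $i\ne j$, again a contradiction. So $\alpha\ge\beta$, which reads $z_1\le7s$. Therefore $N(z)=2z_1-s\le13s$. ∎

The two lemmas already give a nonsmooth example with no dependence on the subgradient selection.

**Proposition 2.3** (failure for all radii and all subgradients). *Consider any run on $N$ that uses arbitrary subgradients in place of gradients. Then $\operatorname{med}x_k$ is nondecreasing, and $N(x_k)-\min N\ge\operatorname{med}x_0$ for all $k$.*

*Proof.* In the second alternative of Lemma 2.1, Lemma 2.2 gives $\min x_k=\operatorname{med}x_k$. So the median never decreases. Now use (2.1) and $\min N=0$. ∎

To obtain smooth examples, fix $p\ge2$ and $0<\lambda\le1/400$, and put
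$$Q(z):=\tfrac12N(z)^2+\tfrac16\|z\|_2^2,\qquad\phi_p(t):=\int_0^t\min\{1,\tau^{p/2-1}\}\,d\tau,$$
$$f_{p,\lambda}(x):=\min_z\Big\{\phi_p(Q(z))+\frac1{2\lambda}\|x-z\|_2^2\Big\}. \tag{2.2}$$
Thus $\phi_2(t)=t$, and $\phi_p(t)=\frac2pt^{p/2}$ for $t\le1$. By (2.1), $\frac12N^2\le Q\le N^2$ and $Q(\mathbf 1)=1$.

The function $f=f_{p,\lambda}$ is the Moreau envelope of the convex function $F:=\phi_p\circ Q$. We use the following standard facts [14, Chapters 5 and 6].

- The envelope is convex, with a $1/\lambda$-Lipschitz gradient in the Euclidean norm.
- The minimizer $z$ in (2.2) satisfies $\nabla f(x)=(x-z)/\lambda\in\partial F(z)$.
- If $F$ is $\gamma$-strongly convex in the Euclidean norm, then $f$ is $\gamma/(1+\lambda\gamma)$-strongly convex in that norm.

The unique minimizer of $f$ is $0$, with $f(0)=0$. For $p=2$ we may take $\gamma=1/3$. Since $\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1\le\sqrt3\|\cdot\|_2$, valid constants in $\ell_1^3$ are
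$$L=\frac1\lambda\quad(p\ge2),\qquad\mu=\frac1{9+3\lambda}\ge\frac1{10}\quad(p=2). \tag{2.3}$$

**Lemma 2.4** (smooth barrier). *Let $f=f_{p,\lambda}$ and $m:=\operatorname{med}x>0$. Put*
$$\theta(m):=128\lambda\min\{1,(16m)^{p-2}\}\le\tfrac13 .$$
*If $\max\nabla f(x)+\min\nabla f(x)\ge0$, then $\min x\ge(1-\theta(m))m$. Consequently, every extreme output $q$ at $x$, at every radius, satisfies*
$$\operatorname{med}q\ge(1-\theta(m))\,m. \tag{2.4}$$

*Proof.* Let $z$ attain the minimum in (2.2). Since $\partial F(0)=\{0\}$ and $x\ne0$, we have $z\ne0$. The chain rule gives
$$\nabla f(x)=\sigma(v+\xi),\qquad\sigma:=\phi_p'(Q(z))N(z),\qquad v\in\partial N(z),\qquad\xi:=\frac z{3N(z)}.$$
Here $\|\xi\|_\infty\le\frac13$ and $0<\sigma\le\min\{N(z),N(z)^{p-1}\}$.

The hypothesis implies $\max v+\min v\ge-\frac23$. By Lemma 2.2, the two smallest coordinates of $z$ have a common value $s$, and $N(z)\le13s$. We have $x=z+\lambda\sigma(v+\xi)$, and the entries of $v+\xi$ lie in $[-\frac{13}3,\frac{10}3]$. Hence
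$$s-\tfrac{13}3\lambda\sigma\le\min x\le m\le s+\tfrac{10}3\lambda\sigma. \tag{2.5}$$
It follows that
$$N(z)\le13s\overset{(2.5)}\le13m+\tfrac{169}3\lambda N(z).$$
Since $\lambda\le1/400$, this gives $N(z)\le16m$. Using (2.5) again,
$$m-\min x\le8\lambda\sigma\le8\lambda\min\{16m,(16m)^{p-1}\}=\theta(m)\,m .$$
Lemma 2.1 now gives (2.4). ∎

The vectors $b^i$ supply the bound $N(z)\le13s$. It prevents a run from exploiting distant regions, where the gradient is large and the smoothing zone is wide.

## 3. Lower bounds for all radii

### 3.1. Strong convexity

**Theorem 3.1** (one function for all radii). *Let $\kappa\ge4000$, $f:=f_{2,10/\kappa}$ and $x_0:=\mathbf 1$. Then $f\in\mathcal F_\kappa$ in $\ell_1^3$, and every run satisfies*
$$\Delta_k\ge\tfrac15e^{-4000k/\kappa}\Delta_0\qquad(k\ge0). \tag{3.1}$$
*In particular, for $0<\varepsilon\le1/25$,*
$$\frac\kappa{8000}\ln\frac1\varepsilon\le T(\kappa,\varepsilon)\le\Big\lceil\kappa\ln\frac1\varepsilon\Big\rceil .$$

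*Proof.* By (2.3), we may take $L=\kappa/10$ and $\mu=1/10$. Put $m_k:=\operatorname{med}x_k$. Since $1-t\ge e^{-3t/2}$ on $[0,\frac13]$,
$$m_k\overset{(2.4)}\ge(1-1280/\kappa)^k\ge e^{-2000k/\kappa}.$$
Two coordinates of $x_k$ are at least $m_k$, so $\Delta_k\ge\frac\mu2\|x_k\|_1^2\ge m_k^2/5$. Also $\Delta_0\le Q(\mathbf 1)=1$. This proves (3.1).

The lower bound on $T$ follows because $\ln\frac1{5\varepsilon}\ge\frac12\ln\frac1\varepsilon$. The upper bound is the one quoted in Section 1. ∎

Strong convexity implies the Polyak–Łojasiewicz inequality $\|\nabla f(x_k)\|_*^2\ge2\mu\Delta_k$. So the order $\kappa\log(1/\varepsilon)$ in the PL results [1, Theorem 4.3 and Corollary 4.7] is also optimal among radius rules.

### 3.2. Sublinear rates

**Corollary 3.2** (distance bound and stationarity). *For every $K\ge1$ there are a convex $L$-smooth function on $\ell_1^3$, a nonoptimal point $x_0$ and a level-set distance bound $D$ such that every run satisfies*
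$$\min_{k\le K}\Delta_k\ge\frac{LD^2}{40000\,e\,K},\qquad\min_{k\le K}\|\nabla f(x_k)\|_\infty\ge\frac1{165}\sqrt{\frac{L\Delta_0}K}.$$
*Either pair $(L,D)$ or $(L,\Delta_0)$ may be given any positive values.*

*Proof.* Apply Theorem 3.1 with $\kappa=4000K$, so that $\Delta_k\ge\Delta_0/(5e)$ for $k\le K$. The bound $D:=\sqrt{2\Delta_0/\mu}$ is valid, and $LD^2=8000K\Delta_0$. This gives the first inequality. The second follows from
$$\|\nabla f(x_k)\|_\infty^2\ge2\mu\Delta_k\ge\frac{L\Delta_0}{10^4eK}.$$
Rescaling the argument and the values of $f$ maps runs to runs and preserves both inequalities. ∎

**Theorem 3.3** (power growth). *Let $p>2$, $f:=f_{p,1/400}$ and $x_0:=\mathbf 1$. Then $f$ is convex and $400$-smooth in $\ell_1^3$, $\Delta_0\le2/p$, and*
$$f(x)\ge\tfrac2p\,72^{-p/2}\|x\|_1^p\qquad\text{whenever }f(x)\le2/p .$$
*Every run satisfies, for all $k\ge0$,*
$$\|x_k\|_1\ge(1+24^{p-2}k)^{-1/(p-2)},\qquad\Delta_k\ge\tfrac2p\,8^{-p/2}(1+24^{p-2}k)^{-p/(p-2)}.$$

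*Proof.* We have $\Delta_0\le\phi_p(1)=2/p$. For every $z$, one of $\|z\|_\infty$ and $\|x-z\|_\infty$ is at least $\|x\|_\infty/2$. Since $\phi_p(t)\le t$, (2.1) and (2.2) give
$$f(x)\ge\phi_p\big(\|x\|_\infty^2/8\big). \tag{3.2}$$
If $f(x)\le\phi_p(1)$, the argument of $\phi_p$ in (3.2) is at most $1$. The growth bound then follows from $\|x\|_1\le3\|x\|_\infty$.

Put $\nu:=p-2$ and $m_k:=\operatorname{med}x_k$, which stays positive by (2.4). By convexity, $(1-t)^{-\nu}\le1+3(3/2)^\nu t$ on $[0,\frac13]$. Since $\theta(m)\le\frac13(16m)^\nu$,
$$m_{k+1}^{-\nu}\overset{(2.4)}\le m_k^{-\nu}(1-\theta(m_k))^{-\nu}\le m_k^{-\nu}+24^\nu .$$
Hence $m_k\ge(1+24^\nu k)^{-1/\nu}$. Use $\|x_k\|_\infty\ge m_k$ and (3.2). ∎

Both exponents agree with the upper bounds that follow from [1, Theorem 3.13].

### 3.3. Other geometries and oracle selections

**Corollary 3.4** (transfer). *Let $\kappa\ge4000$. In each of the following settings there are a function and a nonoptimal initial point for which every run satisfies (3.1).*

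*(a) The space is $\ell_1^d$ with $3\le d\le\kappa/20$, and the function lies in $\mathcal F_\kappa$.*

*(b) The space is $\ell_\infty^4$ with $C=\{y:\sum_iy_i=0\}$, and the function satisfies the two defining inequalities on $C$ with $L/\mu=3\kappa/2$.*

*(c) The space consists of the symmetric $3\times3$ matrices with the nuclear norm, and the function lies in $\mathcal F_\kappa$.*

*Proof.* Let $\lambda:=10/\kappa$ and $f:=f_{2,\lambda}$.

(a) Use $f(x)+d\|y\|_2^2$ with $y\in\mathbb R^{d-3}$, starting from $(\mathbf 1,0)$. It is $1/\lambda$-smooth because $2d\le1/\lambda$. The second term is $2$-strongly convex in $\ell_1^{d-3}$. By Cauchy–Schwarz, the sum has modulus at least $(9+3\lambda+\frac12)^{-1}\ge\frac1{10}$. While $y=0$ and $x\ne0$, no coordinate of $y$ is selected. So every run is a run of Theorem 3.1.

(b) Let $M$ have columns $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Up to sign, its rows are all the sign vectors in $\mathbb R^3$. Hence $M$ is an isometry from $\ell_1^3$ onto $C$, and $M^\top M=4I$.

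Use $\tilde f(y):=f(M^\top y/4)$, starting from $M\mathbf 1$. The map $M$ identifies the runs, the values and the strong convexity moduli of $f$ and $\tilde f$. The smoothness constant grows by at most $3/2$, because $\|Mg/4\|_1\le\frac32\|g\|_\infty$.

(c) Use $\tilde f(X):=f(\operatorname{eig}X)$, starting from the identity. A convex permutation-invariant function of the eigenvalues is convex in the matrix. If it is differentiable, the eigenvalues of the matrix gradient are the entries of its gradient [15].

Apply the convexity statement to $\frac1{2\lambda}\|\cdot\|_2^2-f$ and to $f-\frac1{2(3+\lambda)}\|\cdot\|_2^2$. This transfers the Euclidean constants to the Frobenius norm, and (2.3) follows as before.

The extreme steps are $\pm rww^\top$ with $\|w\|_2=1$. Adding $rww^\top$ lowers no eigenvalue. Subtracting it requires the largest and smallest eigenvalues of the gradient to have a nonnegative sum. By interlacing, the new middle eigenvalue is then at least the old smallest one. Thus Lemma 2.1 holds for eigenvalues, and the proof of Theorem 3.1 applies. ∎

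**Remark 3.5** (ties). Theorem 3.1 needs extreme outputs. At $x_0=\mathbf 1$ with radius $3$, the minimizer itself is a nonextreme output.

For prescribed radii, however, ties almost never occur. We argue by countability, as in [1, Appendix A]. The gradient of $f_{2,\lambda}$ is bi-Lipschitz, so the set $Z$ where two partial derivatives have equal magnitude is null. Every run lies in $x_0+\Gamma$, for a countable set $\Gamma$ determined by the radii. If $x_0\notin Z-\Gamma$, induction shows that each output of (1.1) is unique. Hence, for almost every $x_0$ with positive median, every oracle selection gives $\operatorname{med}x_k\ge e^{-2000k/\kappa}\operatorname{med}x_0$.

## 4. The plane

Throughout this section, $C=\mathsf E=\mathbb R^2$. BroxGD commutes with linear isometries, so any parallelogram norm may be represented as $\ell_\infty^2$ or as $\ell_1^2$.

### 4.1. Parallelograms give the square root of the condition number

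**Theorem 4.1** (lower bound for planar sign descent). *For every $\kappa\ge51$ there are $f\in\mathcal F_\kappa$ on $\ell_\infty^2$ and a nonoptimal $x_0$ such that every run satisfies*
$$\Delta_k\ge\tfrac12e^{-32k/\sqrt\kappa}\Delta_0\qquad(k\ge0).$$

*Proof.* Write $\kappa=3(1+a^2)$ with $a\ge4$, and define
$$f(y,z):=\tfrac12\big[y^2+a^2z^2+(az-y)_+^2+(-az-y)_+^2\big].$$
This function is continuously differentiable. On each quadratic piece, its Hessian lies between $\operatorname{diag}(1,a^2)$ and $3\operatorname{diag}(1,a^2)$. So $\mu=1$ and $L=\kappa$ are valid in $\ell_\infty^2$.

Every step has the form $(\pm r,\pm r)$. Put $\Phi:=y+|z|$. A step that raises $y$ cannot lower $\Phi$. A step that lowers $y$ requires
$$0\le\partial_yf\le2y-a|z|.$$
After such a step, the new value of $\Phi$ is at least
$$(y-r)+(r-|z|)=y-|z|\ge\frac{a-2}{a+2}\,\Phi .$$

Start at $(1,0)$, where $\Phi=1$ and $\Delta_0=\frac12$. Since $f\ge\Phi^2/4$, we get $\Delta_k\ge\frac12\big(\frac{a-2}{a+2}\big)^{2k}\Delta_0$. Finally,
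$$\ln\frac{a+2}{a-2}\le\frac4{a-2}\le\frac8a\le\frac{16}{\sqrt\kappa}.\qquad∎$$

For the upper bounds, fix any tie-breaking rule. It assigns to each nonoptimal $x$ an extreme point $u(x)$ of the unit ball with $\langle\nabla f(x),u(x)\rangle=-\|\nabla f(x)\|_*$. We choose only the radii.

**Theorem 4.2** (matching radii). *Let $f$ be convex and $L$-smooth on $\ell_1^2$, with a minimizer $x_\star$. For every $\delta>0$, suitable radii reach a gap at most $\delta$ within*
$$3\big\lceil\|x_0-x_\star\|_\infty\sqrt{2L/\delta}\,\big\rceil$$
*steps. Consequently, for every parallelogram norm and $0<\varepsilon<1$,*
$$T(\kappa,\varepsilon)\le3\lceil\sqrt{8\kappa}\rceil\,\lceil\log_2(1/\varepsilon)\rceil .$$

*Proof.* Assume $x_\star=0$ and $f(0)=0$, and put $\rho:=\sqrt{\delta/(2L)}$. We stop as soon as the value is at most $\delta$.

*Inward motion.* At a point $z$ with $f(z)>\delta$, the gradient $g$ satisfies $\|g\|_\infty^2\le2Lf(z)$ and $\langle g,z\rangle\ge f(z)$. Hence $\langle g,z\rangle>\rho\|g\|_\infty$.

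Let $i$ be the selected coordinate and $j$ the other one. If $g_iz_i\le0$, then $\langle g,z\rangle\le\|g\|_\infty(|z_j|-|z_i|)$, so $|z_i|<|z_j|-\rho$. Thus, for $R\ge0$,
$$\|z\|_\infty\le R+\rho\ \text{ and }\ |z_i|\ge R\quad\Longrightarrow\quad g_iz_i>0. \tag{4.1}$$
In this situation the selected coordinate moves toward zero.

*Three steps shrink the square.* Let $R<\|z\|_\infty\le R+\rho$. If both coordinates exceed $R$ in magnitude, use (4.1) to bring the selected one to magnitude $R$. We may now assume $|z_1|\le R<|z_2|$.

Consider a minimizer of $f$ on the segment $[-R,R]\times\{z_2\}$. At that point, either $g_1=0$, or the first coordinate has magnitude $R$ and its product with $g_1$ is nonpositive. By (4.1), coordinate $1$ is not selected there, unless we have already stopped.

So if coordinate $1$ is selected at $z$, then $z$ is not such a minimizer. By convexity, one step can reach one. Coordinate $2$ is now selected, and by (4.1) one more step brings it to magnitude $R$.

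*Counting.* Apply this with $R=(n-1)\rho,\dots,\rho,0$, where $n:=\lceil\|x_0\|_\infty/\rho\rceil$. This proves the first claim. Under strong convexity, $\|x_0\|_\infty\le\sqrt{2\Delta_0/\mu}$, so the gap can be halved in $3\lceil\sqrt{8\kappa}\rceil$ steps. Repeating proves the second claim. ∎

### 4.2. All other planar norms give logarithmic complexity

Let $\ell$ be the greatest length, in the chosen norm, of a segment contained in the unit sphere. If such a segment $[u,u']$ has length $2$, then $\|u+u'\|=\|u-u'\|=2$. All four sides of the parallelogram with vertices $\pm u,\pm u'$ then lie on the sphere. Hence $\ell<2$ unless the unit ball is a parallelogram.

By John's theorem, we may choose coordinates in which
$$\|x\|_2\le\|x\|\le\sqrt2\|x\|_2,$$
and some vector $w$ has $\|w\|=\|w\|_2=1$. Let $\omega(x,y)$ be the determinant of the pair $(x,y)$, and put
$$A(x):=\max_{\|u\|\le1}\omega(x,u).$$
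This is the classical *antinorm* [16]. It satisfies
$$\tfrac12\|x\|\le\tfrac1{\sqrt2}\|x\|_2\le A(x)\le\|x\|_2\le\|x\|. \tag{4.2}$$
The next lemma uses the largest radius that is admissible in the sense of [1, Section 2].

**Lemma 4.3** (one step in the antinorm). *Let $f$ be convex and differentiable with a minimizer at $0$, and let $x$ be nonoptimal. Put*
$$g:=\nabla f(x),\qquad\rho(x):=\frac{\langle g,x\rangle}{\|g\|_*}>0,\qquad x^+:=x+\rho(x)u(x).$$
*Then $A(x^+)=|\omega(x,u(x))|$.*

*Proof.* Since $\langle g,x^+\rangle=0$, the functional $\omega(x^+,\cdot)$ equals $cg$ for some scalar $c$. Hence
$$A(x^+)=|c|\,\|g\|_*=|\omega(x^+,u(x))|=|\omega(x,u(x))|.\qquad∎$$

**Theorem 4.4** (contraction without a smoothness constant). *Suppose that the unit ball is not a parallelogram, and put $h:=(2-\ell)/600$. Let $f$ be convex and differentiable, with a minimizer $x_\star$. For every integer $n\ge1$, suitable radii reach, within $33n/h$ steps, either a minimizer or a point $x$ with*
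$$\|x-x_\star\|\le2(1-h)^n\|x_0-x_\star\|.$$
*Consequently, for $0<\varepsilon<1$,*
$$T(\kappa,\varepsilon)\le\frac{33}h\Big\lceil\frac1{2h}\ln\frac{4\kappa}\varepsilon\Big\rceil .$$

*Proof.* Translate and rescale so that $x_\star=0$ and $A(x_0)=1$. Note that $h\le1/300$. Call $x$ *good* if it is a minimizer or if $|\omega(x,u(x))|\le1-h$.

Consider the run with $u_k:=u(x_k)$ and
$$r_k:=\min\{t_k,\ \rho(x_k)+h\},$$
where $t_k>0$ is the least minimizer of $t\mapsto f(x_k+tu_k)$, or $\infty$ if there is none. The function $f$ is nonincreasing along the polygonal path through these iterates.

We claim that the first $J:=\lceil32/h\rceil$ segments of this path contain a good point. Shortening the last radius reaches that point. If it is nonoptimal, Lemma 4.3 gives $A\le1-h$ after one more step. This takes at most $33/h$ steps in total. Repeating $n$ times and using (4.2) proves the distance bound. For $f\in\mathcal F_\kappa$, the gap is then at most $4\kappa(1-h)^{2n}\Delta_0$, which gives the bound on $T$.

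To prove the claim, suppose that these segments contain no good point. Put $\omega_k:=\omega(x_k,u_k)$. After a reflection, we may assume $\omega_0>0$. Let $\varphi$ be a continuous polar angle along the path. Let $k_*$ be the first $k\le J$ with $\varphi(x_k)\ge\varphi(x_0)+4\pi$, or $J$ if there is none.

Steps 1 and 2 show by induction that, on $[x_k,x_{k+1}]$ for every $k<k_*$,
$$\omega(x,u(x))>1-h\qquad\text{and}\qquad A(x)\le1+17h. \tag{4.3}$$
Assume this for the segments before the $k$th.

*Step 1: the directions turn one way.* For $j<k$, put $\beta_j:=\omega(u_j,u_{j+1})$. Write $x_{j+1}=x_j^++\delta_ju_j$, where $\delta_j\le h$. By Lemma 4.3,
$$\omega_{j+1}=\omega(x_j^+,u_{j+1})+\delta_j\beta_j\le\omega_j+\delta_j\beta_j. \tag{4.4}$$

Suppose first that $r_j=t_j$. Then $\nabla f(x_{j+1})$ vanishes on $u_j$ and is positive on $x_{j+1}$. It is therefore a positive multiple of $\omega(\cdot,u_j)$. So $u_{j+1}$ maximizes $\omega(u_j,\cdot)$ on the unit ball, and $\beta_j=A(u_j)\ge\frac12$.

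Otherwise $\delta_j=h$, and Lemma 4.3 gives
$$\omega_{j+1}=A(x_{j+1}^+)\ge\omega(x_{j+1}^+,u_j)=\omega_j-\rho(x_{j+1})\beta_j .$$
Together with (4.4), this implies $\beta_j\ge0$.

Let $\vartheta_j\in(\varphi(x_j),\varphi(x_j)+\pi)$ be the polar angle of $u_j$. Since $\omega(x,u_j)=\omega_j>0$ along the $j$th segment, $\vartheta_j$ also lies in $(\varphi(x_{j+1}),\varphi(x_{j+1})+\pi)$. Hence $|\vartheta_{j+1}-\vartheta_j|<\pi$. Because $\beta_j\ge0$ and the directions have Euclidean length at most $1$, we get $\beta_j\le\vartheta_{j+1}-\vartheta_j$. Summing,
$$\sum_{j<k}\beta_j<5\pi,\qquad\omega_k\overset{(4.4)}\le1+5\pi h\le1+16h. \tag{4.5}$$

*Step 2: the orientation cannot switch.* The $k$th segment lies in $[x_k,\ x_k^++hu_k]$. We have $A(x_k)\le1+17h$ by induction, and $A(x_k^++hu_k)\le\omega_k+h\le1+17h$. Convexity of $A$ gives the second inequality in (4.3).

Every point of the segment satisfies $\omega(x,u(x))>1-h$ or $\omega(x,u(x))<-(1-h)$, and $x_k$ is of the first kind. If both kinds occur, the closures of the two sets meet at some point $x$. The gradient is continuous and nonzero there. Passing to limits gives two minimizers $u,u'$ of $\langle\nabla f(x),\cdot\rangle$ on the unit ball with $\omega(x,u-u')\ge2-2h$.

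The segment $[u,u']$ lies on the unit sphere, so
$$2-2h\le A(x)\|u-u'\|\le(1+17h)\ell\le\ell+34h=2-566h .$$
This is impossible, which completes the induction.

*Step 3: the path makes two full turns.* By (4.2) and (4.3), the angle $\varphi$ increases along the $k$th segment at the rate
$$\frac{\omega_k}{\|x\|_2^2}\ge\frac{1-h}{2(1+17h)^2}\ge\frac25$$
per unit of radius. Consider the steps $j\le k_*-2$. By (4.5), at most $10\pi$ of them have $r_j=t_j$. The others have $r_j>h$, so there are at most $10\pi/h$ of those. Hence
$$k_*\le1+10\pi+10\pi/h<J,$$
and the path does turn through $4\pi$.

*Step 4: two turns contradict convexity.* Let $z$ satisfy $\omega(z,\cdot)=\langle w,\cdot\rangle$. Then $z,w$ form an orthonormal basis, and $A(z)=1$. During its first turn, the path meets a point $y=tz$ with $0<t\le1+17h$. Put $\hat g:=\nabla f(y)/\|\nabla f(y)\|_2$.

Within the following full turn, the path meets a positive multiple $y'$ of $\hat g$. By (4.2) and (4.3), $\|y'\|_2\ge A(y')>1-h$. Since $f(y')\le f(y)$, convexity gives $\langle\hat g,y\rangle\ge\langle\hat g,y'\rangle>1-h$. Combining this with (4.3) at $y$,
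$$\min\{\langle\hat g,z\rangle,\ \langle w,u(y)\rangle\}\ge\frac{1-h}{1+17h}\ge1-18h .$$
Both $\hat g$ and $u(y)$ have Euclidean length at most $1$. So $|\langle\hat g,w\rangle|$ and $|\langle z,u(y)\rangle|$ are at most $6\sqrt h$. Expanding in the basis $z,w$ gives
$$|\langle\hat g,u(y)\rangle|\le12\sqrt h<\frac1{\sqrt2}.$$
But $|\langle\hat g,u(y)\rangle|=\|\hat g\|_*\ge1/\sqrt2$. This contradiction proves the claim. ∎

## 5. Conclusions

With extreme outputs, no radius rule improves the order of the four general-norm guarantees listed in Table 1, even on $\mathbb R^3$ and with the objective known in advance. A faster guarantee requires changing more than the radii, for example the direction or the reported point. In the unconstrained plane, hindsight always improves the dependence on $\kappa$: to $\sqrt\kappa$ for parallelograms, and to at most a logarithm for all other norms.

Our examples have bounded level sets, so they do not address the $O(K^{-1/3})$ bound that [1] proves without a distance bound. We also do not know whether unconstrained sign descent admits an $\Omega(\kappa)$ barrier in some fixed dimension. Corollary 3.4(b) uses one constraint.
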